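\documentclass[runningheads]{llncs}

\usepackage{amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newtheorem{mechanism}{Mechanism}

\begin{document}
\title{A One-Sample Proof for Cost Sharing\\ in Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A One-Sample Proof for Two-Sided Cost Sharing}
\institute{}
\maketitle

\begin{abstract}
In two-sided cost sharing, a platform assigns buyers with private values to sellers who have private costs for serving sets of buyers. Gollapudi, Kollias, and Shameli gave a mechanism that is efficient, dominant strategy incentive compatible, and ex-ante budget-balanced, individually rational, and in the $\alpha$-core, where $\alpha$ bounds the integrality gap of the assignment problem. Their mechanism averages over the whole prior, and its polynomial-time version needs a second argument, with many samples and several error terms. We give a proof that rests on one identity. The platform draws a single profile from the prior and uses its core shares as the constants in Groves payments. In expectation over the types and this sample, all the guarantees hold with no error. The running time is polynomial whenever sampling and the complete-information welfare and core problems take polynomial time. Averaging over the sample recovers the original deterministic mechanism and its theorem.
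\end{abstract}

\section{Introduction}

A driver on a ride-sharing platform can carry several passengers, at a cost that depends on who they are. The platform knows neither the drivers' costs nor the passengers' values, yet it must decide who rides with whom and set all prices and wages. Gollapudi, Kollias, and Shameli \cite{GKS}, henceforth GKS, call this the {\em two-sided cost sharing} problem.

The platform would like to maximize gains from trade (efficiency), make honest reporting a dominant strategy (DSIC), and balance its budget (BB). It would also like no agent to lose by taking part (IR), and no coalition to do much better by trading on its own (the approximate core). Already with one buyer and one seller, these goals conflict if agents decide whether to participate after learning their types \cite{MS}. The main theorem of GKS says that they are compatible when BB, IR, and the core are required {\em ex ante}, that is, in expectation before the types are drawn.

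\subsection{Results and Techniques}

GKS compute core shares for every type profile and put the expected shares into Groves payments \cite[Theorem 1]{GKS}. To reach polynomial time with $n$ buyers and $m$ sellers, they estimate these expectations from $n^2(n+m)^5/\epsilon^3$ samples. They apply Chebyshev's inequality to each agent, shift the estimates to protect the budget, and follow the errors through BB, IR, and the core \cite[Theorem 2]{GKS}. They repeat this analysis for approximately efficient mechanisms \cite[Theorem 4]{GKS}.

Our observation is that the expected shares need not be computed or approximated. Let $t$ be the true profile, $r$ one sampled profile, $W(\cdot)$ the optimal welfare, and $y^r$ the core shares of $r$. If $y^r$ is used in the payments, then each agent $a$, whether buyer or seller, has utility
\[
u_a=y^r_a+W(t)-W(r).
\]
The last two terms cancel in expectation. This gives the ex-ante core, whose defining conditions include BB and IR. The resulting Theorem \ref{main} contains \cite[Theorem 1]{GKS}, for the same mechanism and under the same hypotheses. It also gives a polynomial-time mechanism under the computational hypotheses of \cite[Theorem 2]{GKS}, with no concentration bound, shift, or error analysis. Section \ref{sec-algs} constructs the core shares, and Section \ref{sec-approx} applies the identity to approximate efficiency, given a suitable rounding algorithm. The only outside result behind the economic guarantees is LP duality.

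For the deterministic theorem taken alone, our ingredients are those of GKS and the gain is a shorter verification. The larger saving is that this verification also settles polynomial time, so the sampling analysis disappears.

The expectations for the one-sample mechanism include the sample, so a platform that runs it repeatedly should draw a new sample each time. In contrast, \cite[Theorem 2]{GKS} asks for guarantees that hold with high probability after the samples are fixed. Its multiplicative core claim fails for the mechanism given there (Appendix \ref{app-limits}). We prove that claim for a modified mechanism when $\epsilon$ is at most the expected optimal welfare (Theorem \ref{fixed}). We also show that some such restriction is necessary if the prior is accessed only through samples. This supplement does use a variance bound, and nothing else depends on it.

\subsection{Related Work}

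The closest work is \cite{GKS}, and we know of no later proof of its main theorem. The model and the idea of placing core shares inside the payments of Groves \cite{G} are taken from it. Forges, Mertens, and Vohra \cite{FMV} had earlier used monetary transfers to reconcile incentive constraints with the ex-ante core. Reading core shares from a dual linear program is classical: see Shapley and Shubik \cite{SS} for the assignment game, and Bateni et al.\ \cite{BHIM} for the case that GKS generalize.

Replacing a payment by an unbiased estimate is also a known device. Archer et al.\ \cite{APTT} and Babaioff, Kleinberg, and Slivkins \cite{BKS} use it to obtain truthfulness in expectation. We apply it to the constant term of a Groves payment, where it does not affect incentives. Osogami, Wasserkrug, and Shamash \cite{OWS} learn Groves pivot rules for trading networks from sample averages. D\"utting et al.\ \cite{DFLLR} design single-sample mechanisms for two-sided markets. They obtain ex-post IR and BB with approximate social welfare, whereas we keep exact efficiency and ask for IR and BB only ex ante.

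\section{Preliminaries}

Let $N$ be a set of $n\ge1$ buyers, $M$ a set of $m\ge1$ sellers, and $A=N\cup M$. Buyer $i$ has value $v_{ij}\in[0,1]$ for service from seller $j$. Seller $j$ has cost $c_j(S)\ge0$ for serving $S\subseteq N$, with $c_j(\emptyset)=0$, and a public capacity $k_j$, which may be $n$. An {\em assignment} $\sigma$ gives disjoint sets $S_j$ with $|S_j|\le k_j$ to the sellers.

We treat the two sides alike by writing the type of an agent as a function of the assignment. For a seller, $t_j(\sigma)=-c_j(S_j)$. For a buyer, $t_i(\sigma)=v_{ij}$ if $i\in S_j$, and $t_i(\sigma)=0$ if she is unserved. The {\em welfare} of $\sigma$, or its gains from trade, is $\sum_a t_a(\sigma)$. For $T\subseteq A$, let $W_T(t)$ be the largest welfare of an assignment in which only members of $T$ trade, and let $W(t)=W_A(t)$. For $y\in\mathbb{R}^A$ we write $y(T)=\sum_{a\in T}y_a$.

The profile $t$ is drawn from a discrete prior. We do not need independence across agents. We have $0\le W_T(t)\le n$; outside the appendix, the upper bound serves only to make expectations finite.

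A mechanism collects reports $\hat t$, picks an assignment $\sigma$, and charges $\pi_a$ to each agent $a$. Thus buyer $i$ pays the price $\pi_i$, seller $j$ earns the wage $-\pi_j$, and the utility of $a$ is $u_a=t_a(\sigma)-\pi_a$.

\paragraph{\textbf{Efficiency and incentive compatibility}}
A mechanism is {\em efficient} if truthful reports lead to welfare $W(t)$, and {\em $\gamma$-efficient} if they lead to expected welfare at least $W(t)/\gamma$. It is {\em DSIC} if reporting her true type maximizes each agent's utility, whatever the others report.

\paragraph{\textbf{Ex-ante core}}
Take expectations over truthfully reported types and any randomness of the mechanism. For $\alpha\ge1$, the mechanism is {\em ex-ante in the $\alpha$-core} if
\begin{equation}\label{exante}
\E[u(A)]=\E\Big[\sum_{a\in A}t_a(\sigma)\Big],
\qquad
\alpha\,\E[u(T)]\ge\E[W_T(t)]\quad\forall\,T\subseteq A.
\end{equation}

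\paragraph{\textbf{Budget balance and individual rationality}}
The mechanism is {\em ex-ante BB} if $\E[\pi(A)]=0$, and {\em weakly} so if $\E[\pi(A)]\ge0$. It is {\em ex-ante IR} if $\E[u_a]\ge0$ for all $a$, and {\em $\epsilon$ ex-ante IR} if $\E[u_a]\ge-\epsilon$ for all $a$.

The equality in \eqref{exante} is exactly ex-ante BB. The inequalities for singletons are exactly ex-ante IR, since $W_{\{a\}}=0$. Hence it is enough to verify \eqref{exante}.

\section{Efficient Mechanism}\label{sec-mech}

As in \cite{GKS}, the mechanism uses two algorithms for markets with known types. The first, \textsc{welfare-alg}, returns an assignment of maximum welfare. The second, \textsc{core-alg}, maps a profile $r$ to shares $y^r\in\mathbb{R}^A$ such that
\begin{equation}\label{core}
y^r(A)=W(r),
\qquad
\alpha\,y^r(T)\ge W_T(r)\quad\forall\,T\subseteq A.
\end{equation}
Section \ref{sec-algs} supplies both.

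\begin{mechanism}\label{mech}
The one-sample mechanism has three steps.
\begin{itemize}
\item Sample: Draw a profile $r$ from the prior, independently of the agents' types and reports, and compute $y^r$ with \textsc{core-alg}.
\item Allocation rule: Compute $\sigma$ by running \textsc{welfare-alg} on the reports $\hat t$.
\item Prices and wages: Charge each agent $a$ the amount
\[
\pi_a=\sum_{b\ne a}\big(y^r_b-\hat t_b(\sigma)\big).
\]
\end{itemize}
\end{mechanism}

The {\em averaged mechanism} charges $\E_r[\pi_a]$ instead. It is deterministic, and it is precisely Mechanism 1 of \cite{GKS}.

\begin{theorem}\label{main}
For any shares satisfying \eqref{core}, Mechanism \ref{mech} is efficient and DSIC for every $r$. With expectations over $t$ and $r$, it is ex-ante BB, ex-ante IR, and ex-ante in the $\alpha$-core. The averaged mechanism has the same five properties, with expectations over $t$ alone.
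\end{theorem}

\begin{proof}
The utility of agent $a$ is
\[
u_a=\Big[t_a(\sigma)+\sum_{b\ne a}\hat t_b(\sigma)\Big]-\sum_{b\ne a}y^r_b .
\]
The last sum does not depend on the reports, and reporting $\hat t_a=t_a$ makes the mechanism choose a $\sigma$ that maximizes the bracket. So the mechanism is DSIC. When all reports are true, it is efficient and the bracket equals $W(t)$. Since $y^r(A)=W(r)$, we then have
\begin{equation}\label{key}
u_a=y^r_a+W(t)-W(r).
\end{equation}
The profiles $t$ and $r$ have the same distribution, so $\E[u]=\E[y^r]$, and taking expectations in \eqref{core} gives \eqref{exante}. Averaging the payments over $r$ preserves the assignment, every incentive inequality, and $\E[u]$.
\qed
\end{proof}

Mechanism \ref{mech} draws one sample and calls each algorithm once. It therefore runs in polynomial time whenever these three operations do, which is the computational hypothesis of \cite[Theorem 2]{GKS}.

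If the platform must instead fix its samples once and for all, the following variant applies. It is proved in Appendix \ref{app-fixed}.

\begin{theorem}\label{fixed}
Let $0<\epsilon<1$ and $\overline W=\E[W(t)]$. From $\lceil 9n^2(n+m)^3/\epsilon^3\rceil$ independent samples, and as many calls to \textsc{core-alg}, one can compute a vector $y$ such that Mechanism \ref{mech}, with $y$ in place of $y^r$, is efficient and DSIC. With probability at least $1-\epsilon$ over the samples, it also satisfies the following, with expectations over $t$ alone.
\begin{itemize}
\item It is ex-ante weakly BB and $\epsilon$ ex-ante IR.
\item If $\epsilon\le\overline W$, it is ex-ante IR and satisfies the coalition inequalities of \eqref{exante} with factor $\alpha(1+2\epsilon/\overline W)$.
\end{itemize}
\end{theorem}

\subsection{Welfare Maximization and Core Computation Algorithms}\label{sec-algs}

If running time is not a concern, \textsc{welfare-alg} is exhaustive search. For \textsc{core-alg} we use the scaled dual solution of \cite[Theorem 3]{GKS}, and we include its proof.

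A {\em group} is a set $g=\{j\}\cup S$ with $j\in M$, $S\subseteq N$, and $1\le|S|\le k_j$. Assignments are the same as families of disjoint groups. Given a profile $r$, let $r_a(g)$ be the value of $r_a$ at the assignment consisting of $g$ alone, and let $V_g=\sum_{a\in g}r_a(g)$. Consider the programs
\begin{align*}
\textsc{primal}:&\quad \max\Big\{\sum_g x_gV_g \;:\; x\ge0,\ \sum_{g\ni a}x_g\le1\ \ \forall a\in A\Big\},\\
\textsc{dual}:&\quad \min\big\{z(A)\;:\; z\ge0,\ z(g)\ge V_g\ \ \forall g\big\}.
\end{align*}
The first is feasible and bounded, so by LP duality both attain the same value $W^*(r)\ge W(r)$. Fix an optimal dual solution $z^r$ for each $r$.

\begin{theorem}\label{shares}
Suppose that $\alpha\ge1$ bounds the integrality gap, that is, $W^*(r)\le\alpha W(r)$. Then $y^r=z^r\,W(r)/W^*(r)$, taken to be $0$ if $W^*(r)=0$, satisfies \eqref{core}.
\end{theorem}

\begin{proof}
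Add the dual constraints of the disjoint groups in a best assignment for $T$. Since $z^r\ge0$, this gives
\begin{equation}\label{dual}
z^r(T)\ge W_T(r).
\end{equation}
By construction, $y^r(A)=W(r)$ and $\alpha y^r\ge z^r$.
\qed
\end{proof}

Thus Theorem \ref{main} holds in every market, with $\alpha$ the integrality gap. This gap is at most $\min(n,m)$, because $V_g\le W(r)$ and $\sum_g x_g\le\min(n,m)$.

With a single seller, no linear program is needed. Giving all of $W(r)$ to the seller satisfies \eqref{core} with $\alpha=1$, since a coalition without her produces nothing. If she is uncapacitated and her cost is submodular, then maximizing welfare means minimizing a submodular function, which takes polynomial time given a value oracle \cite{GLS}. Mechanism \ref{mech} then amounts to two such minimizations. Algorithms for other classes, such as those of \cite{GKS} for negative gross substitutes costs, can be used in Mechanism \ref{mech} unchanged.

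\section{Approximately Efficient Mechanism}\label{sec-approx}

When welfare maximization is intractable, GKS follow Lavi and Swamy \cite{LS} and round a scaled fractional optimum. Fix $\gamma\ge1$. Suppose that, for every reported profile, \textsc{approx-welfare-alg} finds an optimal solution $x^*$ of \textsc{primal} and a random assignment that contains each group $g$ with probability exactly $x^*_g/\gamma$. Write $t_a(x)=\sum_{g\ni a}x_g\,t_a(g)$.

\begin{mechanism}\label{mech2}
The steps parallel those of Mechanism \ref{mech}.
\begin{itemize}
\item Sample: Draw an independent profile $r$ from the prior and compute $z^r$.
\item Allocation rule: Run \textsc{approx-welfare-alg} on the reports $\hat t$.
\item Prices and wages: Charge $\pi_a=\frac1\gamma\sum_{b\ne a}\big(z^r_b-\hat t_b(x^*)\big)$.
\end{itemize}
\end{mechanism}

\begin{theorem}\label{approx}
Given \textsc{approx-welfare-alg}, Mechanism \ref{mech2} is $\gamma$-efficient and DSIC in expectation over the rounding. With expectations also over $t$ and $r$, it is ex-ante BB, ex-ante IR, and ex-ante in the $\gamma$-core. It runs in polynomial time if sampling, solving \textsc{dual}, and \textsc{approx-welfare-alg} do.
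\end{theorem}

\begin{proof}
Averaged over the rounding, the utility of $a$ satisfies
\[
\gamma u_a=\Big[t_a(x^*)+\sum_{b\ne a}\hat t_b(x^*)\Big]-\sum_{b\ne a}z^r_b .
\]
The feasible region of \textsc{primal} does not depend on the reports, and a true report makes $x^*$ maximize the bracket over it. This is DSIC. Under true reports the expected welfare is $W^*(t)/\gamma\ge W(t)/\gamma$, and \eqref{key} becomes $\gamma u_a=z^r_a+W^*(t)-W^*(r)$. Hence $\gamma\,\E[u]=\E[z^r]$. Now $z^r(A)=W^*(r)$ and \eqref{dual} give \eqref{exante} with factor $\gamma$. Each of the three operations is performed once.
\qed
\end{proof}

Incentives in \cite[Theorem 4]{GKS} are likewise in expectation over the rounding. The design of rounding algorithms for particular cost classes is a separate question, which we do not revisit.

\appendix
\section{Deferred Proofs}

This appendix concerns only samples that are fixed in advance. Theorems \ref{main}, \ref{shares}, and \ref{approx} do not use it.

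\subsection{Proof of Theorem \ref{fixed}}\label{app-fixed}

Put $\ell=n+m$, $\eta=\epsilon/(3\ell)$, and $\theta=(2\ell-1)\eta$, so that $\theta+\eta=2\epsilon/3$. Let $\tilde y$ be the mean of $y^r$ over the $s=\lceil 9n^2\ell^3/\epsilon^3\rceil$ samples, and let $\widetilde W=\tilde y(A)$. We shrink the estimates before shifting them:
\[
y_a=(1-\lambda)\tilde y_a+2\eta,
\qquad\text{where }\lambda=\theta/\max(\theta,\widetilde W).
\]
Since $y$ does not depend on the reports, efficiency and DSIC hold as in Theorem \ref{main}.

Let $\bar y=\E[y^r]$ and $e=\tilde y-\bar y$. By \eqref{core}, $y^r$ is non-negative and $\|y^r\|_2\le y^r(A)\le n$. Therefore
\[
\E\big[\|e\|_1^2\big]\le\ell\,\E\big[\|e\|_2^2\big]\le\ell n^2/s\le\epsilon\eta^2 .
\]
By Markov's inequality, $\|e\|_1\le\eta$ with probability at least $1-\epsilon$. Fix samples for which this holds. In particular, $|\widetilde W-\overline W|\le\eta$.

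The expected revenue is $(\ell-1)(y(A)-\overline W)$. It is non-negative, because
\[
y(A)\ge\widetilde W-\theta+2\ell\eta=\widetilde W+\eta\ge\overline W .
\]
The expected utilities are $\E[u_a]=\overline W-y(A)+y_a$. If $\lambda=1$, they are at least $-2\ell\eta\ge-\epsilon$. In this case $\overline W\le\theta+\eta<\epsilon$, so nothing more is claimed. If $\lambda<1$, then $y(A)=\widetilde W+\eta$, and
\[
\E[u_a]=(1-\lambda)\bar y_a+\eta-\sum_{b\ne a}e_b-\lambda e_a\;\ge\;(1-\lambda)\bar y_a\;\ge\;0 .
\]
Finally, if $\epsilon\le\overline W$, then $\widetilde W-\theta\ge\overline W-2\epsilon/3\ge\overline W/3$, and so
\[
\frac1{1-\lambda}=1+\frac{\theta}{\widetilde W-\theta}\le1+\frac{2\epsilon}{\overline W}.
\]
Hence $\alpha(1+2\epsilon/\overline W)\,\E[u(T)]\ge\alpha\,\bar y(T)\ge\E[W_T(t)]$ for every $T$.
\qed

\subsection{Limits of Fixed Samples}\label{app-limits}

Mechanism 2 of \cite{GKS} adds $\epsilon/(n+m)^2$ to each estimated share without shrinking it. Take one seller with zero costs and two buyers whose values are always $1$ and $0$. With $\alpha=1$, the second buyer's core share is $0$, so her utility in that mechanism is $-2\epsilon/9$. Her singleton coalition then violates the core inequality for every positive factor. The argument in \cite{GKS} does establish the inequality with an additive error; it is the last step, which converts that error into a factor, that fails.

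The shrinking in Appendix \ref{app-fixed} repairs this when $\epsilon\le\overline W$. The restriction cannot simply be dropped. The coalition inequalities with any finite factor imply ex-ante IR, so the following proposition applies.

\begin{proposition}
Consider one buyer and one seller, with value $v$ and cost $c$ in $[0,1]$. Fix $s\ge1$ and $\epsilon<1/3$. Suppose that a procedure sees the prior only through $s$ independent samples and outputs a mechanism that is efficient and DSIC on $[0,1]^2$. Then there is a discrete product prior with $\overline W>0$ under which, with probability greater than $\epsilon$, the output violates ex-ante IR or ex-ante weak BB.
\end{proposition}

\begin{proof}
In a DSIC mechanism, the buyer's utility changes with $v$ by the integral of her probability of trade, and the seller's utility changes likewise with $-c$ \cite{M}. With $W=\max(v-c,0)$, efficiency thus forces the buyer's utility to be $W-f(c)$ and the seller's to be $W-h(v)$, for some functions $f$ and $h$. The revenue is $f(c)+h(v)-W$.

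Let $D(p,q)$ be the product prior in which $v=1$ with probability $p$ and $v=0$ otherwise, while $c=0$ with probability $q$ and $c=1$ otherwise. Then $\overline W=pq$. Let $F$ and $H$ be the means of $f(c)$ and $h(v)$ under $D(p,p)$. The buyer's IR under $D(p/3,p)$ requires $F\le p^2/3$. The seller's IR under $D(p,p/3)$ requires $H\le p^2/3$. Weak BB under $D(p,p)$ requires $F+H\ge p^2$. So for $p>0$, every output fails under one of these three priors.

Under each of them, all samples equal $(v,c)=(0,1)$ with probability at least $1-2sp$. Given this event, the output has the same distribution under all three. One of them therefore has failure probability at least $(1-2sp)/3$, which exceeds $\epsilon$ for small $p$.
\qed
\end{proof}

\end{document}
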